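# Unlabelled data lets valid synthetic minority data help: sharp worst-case rates for separable classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Can synthetic minority examples be both correctly labelled and useful? We answer this for separable classes, in the worst case over distributions. A generator is *valid* if its whole batch is truly minority with probability $1-\delta$, under every distribution labelled by the hypothesis class. Its *loss* is the expected minority mass missed by the worst classifier that fits the augmented sample.

For every hypothesis class, a valid generator that sees only the labelled sample lowers the worst-case loss by a factor of at most $e/(1-\delta)+o(1)$. This constant is optimal. Unlabelled data changes the answer. Consider halfspaces in dimension $d\ge2$, with $n$ labelled and $u$ unlabelled examples. For $\delta\le1/2$ and $n$ large in terms of $d$ and $\delta$, the optimal loss has order

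$$\frac{d\,(d+\log(1/\delta))}{n}+\frac{d\log(n+u)}{n+u}.$$

An interpolating generator attains this rate. Synthesis is essential: for $d\ge4$, no valid rule that only labels real points improves on the order $d\log n/n$, however much unlabelled data it has.

## 1 Introduction

A laboratory publishes a training set for a rare defect and pads it with synthetic defective parts. It does not know which linear classifier each user will fit. It would like to promise that every synthetic part really is defective, and that any classifier fitting the padded set will miss few defects. Either promise is easy to keep alone. Can the laboratory keep both?

Hassanat, Tarawneh and Altarawneh [1] make this conjunction, validity together with information gain, the standard for oversampling. They audit 91 methods descended from SMOTE [2] and find none that meets it. They argue that a generator fed only the training sample cannot succeed, and that valid points are redundant when the classes separate. They suggest auxiliary data as a way out. Their invalidity floor is a theorem about generators faithful to the minority law. For arbitrary generators, both the obstruction and the way out remain unproved.

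Other recent theory concerns different guarantees. Xia and Klusowski [3] bound the risk of rebalancing through the quality of the generator. Ma, Lyu and Zhang [4] study when augmentation improves the ordering of a learned score. Dale, Rodu and Baiocchi [5] bound the Fisher information in synthetic data by that of the sample, which still allows such data to steer a learner. Closest in formulation, Rajput et al. [6] ask when augmentation forces every fitting classifier to have a margin. We know of no earlier determination of the best gain compatible with a distribution-free guarantee of correct labels.

Our contributions, all for separable classes, are: **(i)** a sharp ceiling of $e/(1-\delta)$ on the asymptotic worst-case gain of any valid generator that sees only the sample (Theorem 1); **(ii)** the optimal large-sample rate for halfspaces with any amount of unlabelled data, up to absolute constants (Theorem 2); **(iii)** a proof that, from dimension four, labelling real points cannot replace synthesis (Theorem 3); and **(iv)** a dimension-free guarantee for log-concave minorities, given the feature distribution and an accurate preliminary classifier (Theorem 4). The main technical step is the $d^2/n$ lower bound in Theorem 2.

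## 2 Two bars for an arbitrary generator

**Validity belongs to the batch.** Features have law $\mu$, and the minority class is an unknown member $c$ of a hypothesis class $\mathcal H$. A generator sees $n$ labelled and $u$ unlabelled examples and outputs a batch $Z$.

The average validity of [1] can be pushed towards one by adding copies of real minority points, without changing which classifiers fit. We therefore require $Z\subseteq c$ with probability at least $1-\delta$, for every $\mu$ and $c$. This covers any pipeline that releases a batch only after it passes a sound, distribution-free audit of that claim.

**Gain must hold for every fit.** A classifier $h\in\mathcal H$ *fits* if it labels the real sample correctly and contains $Z$. The loss is the expected value of the largest missed mass $\mu(c\setminus h)$ among fitting classifiers.

Write $L_0(n)$ for the worst-case loss with no resampling, and $L^*_\delta(n,u)$ for the least worst-case loss of a valid generator. Class weights and duplication leave the fitting classifiers unchanged. For halfspaces, so does SMOTE.

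## 3 The sample alone buys a factor $e$

**The ceiling.** For every class (Theorem 1),

$$L^*_\delta(n,0)\ \ge\ \Big(\frac{1-\delta}{e}-\frac1{\sqrt n}\Big)L_0(n).$$

Take a bad classifier that fits some sample. The empirical distribution of that sample is a legitimate population, and the bad classifier is a legitimate truth for it. A valid generator must therefore spare that classifier. Meanwhile a fraction of about $1/e$ of the population goes unsampled, and the classifier's mistakes can be placed there.

**The constant is exact.** There are classes for which counting the points seen exactly once, as in Good's estimator [7], realizes the whole factor. Resampling a finite population is a familiar route to distribution-free impossibility results [8]. A related factor $e$ appears in Vovk's comparison of i.i.d. and conformal prediction [9].

## 4 Unlabelled data makes validity informative

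**The rate.** Table 1 gives the results for halfspaces. Once $u\ge n\log n$, the factor $\log n$ disappears. For fixed $d$ and $\delta$, the gain over no resampling then grows without bound. Theorem 2 also shows that order $n\log n$ unlabelled points are needed to reach the rate $1/n$.

| Augmentation | Worst-case loss |
|---|---|
| None, class weights, or SMOTE | $d\log n/n$ |
| Best valid generator, labelled sample only | $d\log n/n$ |
| Best valid labelling of real points, $\mu$ known | $d\log n/n$ |
| Best valid generator, $u\ge n\log n$ or $\mu$ known | $d(d+\log(1/\delta))/n$ |

*Table 1. Orders up to absolute constants, for $d\ge4$, $\delta\le1/2$ and $n\ge n_0(d,\delta)$.*

**The generator.** Train an optimal classifier and collect the unlabelled points it calls minority. With high probability at most $t$ of them are wrong, for a known $t$. Output the vertices of the region that stays inside their convex hull whichever $t$ points are deleted. One such deletion removes every mistake, so the batch is valid. By the centerpoint theorem, a halfspace containing the region excludes at most $(d+1)t$ of the collected points.

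This is a Tukey depth region. It also appears as the safe area in fault-tolerant consensus [10], and it is close to the agreement regions used in reliable learning [11].

**Why the factor $d$ is real.** The generator loses a factor $d$ against the optimal classification error $(d+\log(1/\delta))/n$. One might blame the centerpoint theorem, but every valid generator pays this factor.

We construct samples that admit order $d$ equally plausible explanations. Each explanation excludes its own set of order $d$ unobserved points. Its affine function nearly vanishes on the points excluded by the others. A valid batch must respect many of the explanations, and so it respects the sum of their functions. That sum excludes order $d^2$ points.

The difficulty is to fit this structure into $O(d)$ dimensions, whichever points happen to be observed. We use rotations of a random frame, a graph cover, and a determinant construction of Göös, Harms, Imbach and Sokolov [12].

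## 5 Two separations

**Real points cannot replace synthetic ones.** Pseudo-labelling adds real unlabelled points to the minority class. Any unobserved extreme point might be majority, so a valid rule must leave many of them out. On a configuration of Pach and Tardos [13], the omitted points contain a large set that a halfspace can cut off. For $d\ge4$, valid pseudo-labelling therefore gains only a constant factor in the worst case (Theorem 3).

**The gain can be far more than logarithmic.** Suppose that $\mu$ is known and the minority law is log-concave. Then $e$ replaces $d+1$ in the centerpoint step. On a Gaussian instance, a number of minority labels independent of $d$ suffices for any fixed recall. A valid generator without auxiliary data needs at least order $d$ labels there, even if it is designed for that instance (Theorem 4).

## 6 Scope and limitations

**What is assumed.** Labels are noiseless and given by a member of $\mathcal H$. Class overlap is not covered. Validity is distribution-free, so a generator that is promised a margin or a parametric model falls outside the lower bounds. The worst case ranges over all class priors.

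**What is measured.** The loss counts missed minority mass for the worst fitting classifier. A user free to choose the learner can already reach order $d/n$ with a support vector machine [14]. Our results describe what the data can guarantee when that choice is not controlled.

**What remains open.** The threshold $n_0(d,\delta)$ in our lower bound is very large, and we do not determine the rate below it. We also give no algorithm for the generator that is polynomial in $d$.

## 7 Discussion

For separable classes, the thesis of [1] holds up to a constant in the worst case: no valid reworking of the labelled sample improves the rate. The proposed way out also works. Unlabelled features suffice, even for the hardest linearly separable problems.

Their role is to let the generator check how deep a candidate point lies. The real points may all be extreme, and so individually doubtful. Interpolation produces points whose label survives many mistakes among their parents, and these are the points that can be both certified and useful.

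## Methods

The proofs use the following published facts. The letters $C$ and $C_0$ denote absolute constants, and $\mu_m$ is the empirical measure of $m$ independent draws.

**F1 (optimal learning [15]).** One algorithm, given $n$ examples labelled by a halfspace $c\subseteq\mathbb R^d$, returns a set $f$ with the following property. For every $\beta\in(0,1)$, with probability at least $1-\beta$, we have $\mu(f\triangle c)\le C_0(d+\log(1/\beta))/n$. We take $C_0\ge1$.

**F2 (relative deviations; integrate [16, Theorem 5.1]).** For a class of VC dimension at most $D$, with $D\ge1$ and $m\ge2$,
$$\mathbb E\sup_A\,(\mu(A)-2\mu_m(A))_+\le CD\log m/m.$$

**F3 (centerpoints [17]).** For every finite multiset in $\mathbb R^d$ there is a point $z$ such that each closed halfspace containing $z$ contains at least a fraction $1/(d+1)$ of the multiset.

**F4 (Grünbaum's inequality; see [18]).** A closed halfspace containing the mean of a log-concave probability law has probability at least $1/e$.

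# Supplementary Information

## A Formal framework

Let $\mathcal H$ be a class of subsets of a feature space. We assume the usual measurability of suprema and selections. An instance is a law $\mu$ together with a set $c\in\mathcal H$.

The sample $S$ consists of $n$ independent draws from $\mu$, labelled by membership in $c$. The pool $U$ consists of $u$ further draws, without labels. The value $u=\infty$ means that $\mu$ is known. A generator is a randomized map from these data to a set $Z$.

**Definition 1.** A generator is *$\delta$-valid* if $\mathbb P(Z\subseteq c)\ge1-\delta$ on every instance.

**Definition 2.** The *loss* of a generator $G$ is
$$\ell(G;\mu,c)=\mathbb E\sup\{\mu(c\setminus h):h\in\mathcal H,\ h\text{ agrees with }S,\ Z\subseteq h\}.$$
The supremum of the empty set is zero; this case arises only for invalid batches. Let $L^*_\delta(n,u)$ be the infimum of $\sup_{\mu,c}\ell(G;\mu,c)$ over $\delta$-valid generators. Let $L_0(n)$ be the worst-case loss of $Z=\varnothing$.

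A *halfspace* is a set $\{\psi\ge0\}$ with $\psi$ affine. We repeatedly use two observations:

- If $Z\subseteq\{\psi_j\ge0\}$ for each $j$, then $Z\subseteq\{\sum_j\psi_j\ge0\}$.
- The space $\mathbb R^d$ contains $\lfloor(d+1)/(r+1)\rfloor$ affinely independent $r$-dimensional flats. An affine function can be prescribed separately on each of them.

## B The ceiling

**Theorem 1.** *For every class $\mathcal H$, every $\delta\in(0,1)$ and every finite $N=n+u$,*
$$L^*_\delta(n,u)\ge\Big(\frac{1-\delta}{e}-\frac1{\sqrt N}\Big)L_0(N).$$
*For each fixed $\delta$ there are classes $\mathcal H_n$ with $L^*_\delta(n,0)/L_0(n)\to(1-\delta)/e$.*

*Proof.* Fix a $\delta$-valid generator and an instance $(\mu,c)$. Draw $T\sim\mu^N$, and choose $h=h(T)\in\mathcal H$ agreeing with $c$ on $T$. Form $(S,U)$ by drawing $N$ indices of $T$ with replacement, and run the generator.

Given $T$, these data are a sample from the instance $(\mu_T,h)$, where $\mu_T$ is the empirical law of $T$. Hence $\mathbb P(Z\subseteq h\mid T)\ge1-\delta$.

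Let $W$ be the fraction of indices never drawn. It is independent of $T$ and has mean $(1-1/N)^N\ge1/e-1/(eN)$. Its variance is at most $1/(4N)$, because the indicators are negatively correlated. Therefore
$$\mathbb E[W\mathbf 1\{Z\subseteq h\}\mid T]\ge(1-\delta)\mathbb EW-\sqrt{\operatorname{Var}W}\ge\frac{1-\delta}e-\frac1{\sqrt N}.$$

Obtain $T'$ from $T$ by replacing every undrawn entry with a fresh draw from $\mu$. Then $(T',S,U,Z)$ has the same law as $(T,S,U,Z)$. So, given $T'$, the data are a sample from $(\mu_{T'},c)$. The classifier $h$ fits whenever $Z\subseteq h$, and thus
$$\mathbb E\,\ell(G;\mu_{T'},c)\ge\mathbb E[\mu_{T'}(c\setminus h)\mathbf 1\{Z\subseteq h\}]=\mathbb E[\mu(c\setminus h)\,W\,\mathbf 1\{Z\subseteq h\}].$$
Taking the supremum over $h(\cdot)$ and $(\mu,c)$ proves the inequality.

For sharpness, let $\mathcal H_n$ consist of $\mathbb N$ and all its subsets of size at most $n$. Diffuse laws with $c=\mathbb N$ show that $L_0(n)=1$.

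Let $F$ count the minority values seen exactly once. Changing one example changes $F$ by at most two. By the bounded-differences inequality, $|F-\mathbb EF|\le n^{2/3}/2$ except with probability $\beta_n\to0$, uniformly over instances.

The generator *fires* if $F>n/e+n^{2/3}$. It also fires on an independent coin of probability $\delta-\beta_n$. On firing it outputs $n+1$ distinct points, so only $\mathbb N$ can fit and the loss is zero. Otherwise it outputs nothing.

If $|c|\le n$, then
$$\mathbb EF=\sum_{x\in c}n\mu(x)(1-\mu(x))^{n-1}\le n(1-1/n)^{n-1}\le n/e+1.$$
So the generator is $\delta$-valid for large $n$.

On any instance, the expected unseen minority mass is at most $\mathbb EF/n$. If $\mathbb EF\le n/e+2n^{2/3}$, the loss is therefore at most $(1-\delta)/e+o(1)$. Otherwise the generator fires with probability at least $1-\beta_n$, and the loss is $o(1)$. ∎

## C The rate and the generator

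From now on, $\mathcal H$ is the class of halfspaces in $\mathbb R^d$.

**Theorem 2.** *Let $d\ge2$ and $0<\delta\le1/2$. There is $n_0(d,\delta)$ such that, for all $n\ge n_0$ and $0\le u\le\infty$,*
$$L^*_\delta(n,u)\asymp\frac{d(d+\log(1/\delta))}{n}+\frac{d\log(n+u)}{n+u}.$$
*The implied constants are absolute, and the last term is zero for $u=\infty$. The upper bound holds for all $n\ge2$ and uses finite batches.*

*Proof of the upper bound.* If $u<n$, output nothing and apply F2 to the sets $c\setminus h$. If $u=\infty$, simulate a pool of size $n^2$. It remains to treat $n\le u<\infty$.

Let $f$ be the classifier of F1, trained on $S$. Put
$$\varepsilon=C_0(d+\log(2/\delta))/n,\qquad t=3u\varepsilon.$$
Let $P$ be the multiset of pool points lying in $f$. Output the vertices of the possibly empty polytope
$$K=\bigcap_{B\subseteq P,\ |B|\le t}\operatorname{conv}(P\setminus B).$$

*Validity.* With probability at least $1-\delta/2$, we have $\mu(f\setminus c)\le\varepsilon$. Given such an $f$, the count $|P\setminus c|$ is binomial with mean at most $u\varepsilon$. It exceeds $t$ with probability at most
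$$e^{(e-1)u\varepsilon-3u\varepsilon}\le e^{-u\varepsilon}\le\delta/2.$$
When it does not, the choice $B=P\setminus c$ gives $K\subseteq c$.

*Loss.* Let $h$ be a halfspace containing the batch, and hence containing $K$. We claim that $|P\setminus h|\le(d+1)t$.

Suppose not, and let $z$ be a centerpoint of $P\setminus h$. Every closed halfspace containing $z$ contains more than $t$ points of $P\setminus h$. In particular, $z\notin h$. Also, no halfspace separates $z$ from $P\setminus B$ when $|B|\le t$, so $z\in K$. This contradicts $K\subseteq h$.

Consequently $\mu_U(c\setminus h)\le3(d+1)\varepsilon+\mu_U(c\setminus f)$. Integrating F1 gives $\mathbb E\mu_U(c\setminus f)\le Cd/n$. Now F2 bounds the loss by $C(d\varepsilon+d\log u/u)$. ∎

## D The matching lower bound

We prove lower bounds of orders $d\log(n+u)/(n+u)$, $d\log(1/\delta)/n$ and $d^2/n$ in turn. The last two are proved with $\mu$ known, so they hold for every $u$.

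### D.1 The pool term

Let $N=n+u$ be finite and large, and put $M=\lceil4N/\log N\rceil$. Take $\mu$ uniform on the points $(j,j^2,\dots,j^d)$ for $1\le j\le M$, all of them minority.

Among $N$ draws, the number of unseen points has mean at least $M/\sqrt N$ and variance at most its mean. So, with probability at least $1/2$, there are $\lfloor d/2\rfloor$ unseen indices $j_i$. Among the integers, the polynomial $\prod_i(j-j_i)^2-1/2$ is negative exactly at those indices. Hence $L_0(N)\ge\lfloor d/2\rfloor/(2M)$. Theorem 1 gives the required bound.

### D.2 The confidence term

Put $k=\lfloor(d+1)/3\rfloor$ and $\lambda=\frac12\log(1/\delta)$. In each of $k$ affinely independent planes, place $M$ points in convex position, each of mass $\lambda/n$. Put the remaining mass on one extra vertex of the first polygon.

For each light point $x$, choose an affine function $\psi_x$ that is negative at $x$, positive at the other vertices of its polygon, and zero on the other planes. Let $c_x=\{\psi_x\ge0\}$.

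Run the generator with all points labelled minority. Call $x$ *exposed* if it is unseen and $Z\subseteq c_x$. When $x$ is unseen, the data are the same as under the target $c_x$. So validity gives
$$\mathbb P(x\text{ is unseen and not exposed})\le\delta.$$

Choose $M$ large, and then $n$ large. A given polygon has at least $0.9\sqrt\delta M$ unseen points with probability at least $0.9$. By Markov's inequality, it has no exposed point with probability at most $0.1+\sqrt\delta/0.9<0.9$.

Sum $\psi_x$ over one exposed point from each polygon that has one. The resulting halfspace fits and excludes all those points. The loss is at least $0.1\,k\lambda/n$.

### D.3 The quadratic term

**Proposition Q.** *There is an absolute constant $D$ with the following property. If $k\ge2$, $d\ge(D+2)k$ and $\delta\le1/2$, then $L^*_\delta(n,\infty)\ge k^2/(64n)$ for all sufficiently large $n$.*

For $d\ge2(D+2)$ this gives order $d^2/n$. For smaller $d$, that order follows from D.2. So Proposition Q completes the proof of Theorem 2.

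Fix $k$ and put $\gamma=1/(4k)$. A *state* is a list $s=(v^1(s),\dots,v^k(s))$ of vectors in $\mathbb R^{2k}$. Write $a(s)=\sum_iv^i(s)$.

The first lemma couples $k$ states so that they agree outside a prescribed set of coordinates and are distinguished on that set. The marginal law of each state does not depend on the set.

**Lemma F (frames).** *There is a finitely supported law $\rho$ on states such that, for each $H\subseteq[k]$, some random tuple $\tau=(s_1,\dots,s_k)$ has the following properties.*

1. *Each $s_j$ has law $\rho$.*
2. *For $i\notin H$, the vector $v^i(s_j)$ does not depend on $j$.*
3. *For $i\in H$ and all $j,l$, we have $|\langle a(s_j),v^i(s_l)\rangle-\mathbf 1\{j=l\}|<\gamma$.*

*Proof.* Draw a uniformly random orthonormal system $v^1,\dots,v^k,e_2,\dots,e_k$ in $\mathbb R^{2k}$. If $H$ is empty, let every $s_j$ be $(v^1,\dots,v^k)$. Otherwise put $q=|H|$ and
$$f_1=\frac1q\sum_{i\in H}v^i,\qquad f_j=e_j/\sqrt q\quad(j\ge2).$$
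Define $v^i(s_j)=v^i$ for $i\notin H$, and $v^i(s_j)=v^i-f_1+f_j$ for $i\in H$.

The $f_j$ are mutually orthogonal and have squared norm $1/q$. They are also orthogonal to $v^i$ for $i\notin H$, and to $v^i-f_1$ for $i\in H$. For $j\ge2$, the state $s_j$ is thus the image of $s_1$ under the reflection exchanging $f_1$ and $f_j$. So every $s_j$ is an orthonormal frame. Its law is invariant under the orthogonal group, and is therefore uniform.

We have $a(s_j)=\sum_{i\notin H}v^i+qf_j$. For $i\in H$ this gives
$$\langle a(s_j),v^i(s_l)\rangle=q\langle f_j,f_l\rangle=\mathbf 1\{j=l\}.$$

Finally, round every vector by one fixed map to a finite $\gamma/(3k)$-net of the unit sphere. Each displayed inner product changes by at most $2\gamma/3$. Let $\rho$ be the law of a rounded uniform frame. ∎

Taking $H=[k]$ shows that $\langle a(s),v^i(s)\rangle>1-\gamma$ for all $i$ and all $s$ in the support of $\rho$.

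The second lemma represents graph neighbourhoods in bounded dimension. The *cover* of a finite graph $(V,E)$ has vertex set $V\times\{0,1\}^E$. For each edge $e=ww'$, it joins $(w,F)$ to $(w',F\oplus\mathbf 1_e)$. We call $(w,F)$ a *lift* of $w$. Each lift of $w$ has exactly one neighbour above each neighbour of $w$.

**Lemma H (neighbourhoods).** *There is an absolute constant $D$ with the following property. On the cover of any finite simple bipartite graph there are maps $\Psi,\Phi$ into $\mathbb R^D$ such that $Q(\xi,y)=\langle\Psi(\xi),\Phi(y)\rangle$ is nonnegative, and vanishes exactly when $\xi$ and $y$ are at distance at most three.*

*Proof.* Let $\partial F\in\{0,1\}^V$ indicate the vertices of odd degree in the edge set $F$. Put $\sigma(w,F)=\mathbf 1_w\oplus\partial F$. We claim that $\xi=(w,F)$ and $y=(w',F')$ are at distance at most three exactly when
$$\sigma(\xi)=\sigma(y)\quad\text{and}\quad|F\oplus F'|\le3.$$

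Necessity holds because each step preserves $\sigma$ and flips one bit. Conversely, suppose that both conditions hold. Then $F\oplus F'$ is the disjoint union of a path from $w$ to $w'$, possibly trivial, and a subgraph with all degrees even. That subgraph has at most three edges, so it is empty in a simple bipartite graph. The path lifts to a path from $\xi$ to $y$.

We test the second condition with the determinant construction of [12]. For $x\in\mathbb R^E$, let $A(x)=\sum_ex_ep_eq_e^{\mathsf T}$, where $p_e,q_e\in\mathbb R^4$. If $x$ has at most three nonzero entries, then $\det A(x)=0$. Otherwise $\det A(x)$ is a nonzero polynomial in the $p_e$ and $q_e$. Choose these vectors so that none of the finitely many such polynomials with $x\in\{-1,0,1\}^E$ vanishes.

Let $\omega:\{0,1\}^V\to\mathbb R$ be injective, and set
$$Q(\xi,y)=\det(A(F)-A(F'))^2+\big(\omega(\sigma(\xi))-\omega(\sigma(y))\big)^2.$$
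For fixed $\xi$, this is a polynomial of degree at most eight in 17 numbers that depend only on $y$. Let $\Phi(y)$ list all their monomials of degree at most eight, including the constant. Let $\Psi(\xi)$ list the coefficients. ∎

*Proof of Proposition Q.*

**Step 1: the atoms.** Let $R$ be a large integer, to be chosen in Step 4. For each $i\in[k]$, build a bipartite graph $\Gamma_i$ with three kinds of vertices:

- *states*: the elements $s$ of the support of $\rho$;
- *tags*: the possible vectors $v^i(s)$;
- *links*: the triples $(H,\tau,r)$, where $i\in H$, $\tau$ is a possible tuple for $H$ in Lemma F, and $r\in[R]$.

Join each state $s$ to its tag $v^i(s)$. Join each link to the $k$ states of its tuple, which are distinct by property 3.

The *atoms of column $i$* are the lifts of tags in the cover of $\Gamma_i$. A lifted state $\xi$ has exactly one adjacent atom, its *own atom* $x(\xi)$. Its *partners* are the atoms at distance three. Every state has only one tag, so the partners are reached precisely by paths of the form

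$$\text{state — link — another state — tag}.$$

Different paths give different atoms, because they flip different sets of bits.

**Step 2: the halfspaces.** Apply Lemma H in each column. Embed an atom $y$ of column $i$, with tag $v$, as
$$(v;\,0,\dots,\Phi(y),\dots,0)\in\mathbb R^{2k}\times(\mathbb R^D)^k,$$
with $\Phi(y)$ in block $i$. Give each atom mass $\lambda/n$, where $\lambda=1/8$, and put the remaining mass at the origin. The set of atoms is finite and does not depend on $n$, so this defines $\mu$ for large $n$.

A *target* is a list $\theta=(\xi^1,\dots,\xi^k)$ of lifts of one common state $s$, one lift in each column. Define an affine function $\psi_\theta$ with constant term $\gamma$ and linear part $(-a(s);B\Psi(\xi^1),\dots,B\Psi(\xi^k))$. On column $i$ it equals
$$\psi_\theta(y)=\gamma-\langle a(s),v\rangle+B\,Q(\xi^i,y).$$
For $B$ large enough, Lemmas F and H give, in every column $i$,
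$$\begin{cases}\psi_\theta<-1+2\gamma&\text{at }x(\xi^i),\\ 0<\psi_\theta<2\gamma&\text{at the partners of }\xi^i,\\ \psi_\theta>0&\text{at all other atoms.}\end{cases}\tag{1}$$
Thus $c_\theta=\{\psi_\theta\ge0\}$ contains the origin and excludes exactly the $k$ own atoms.

Draw $\theta$ from the following prior: take $s\sim\rho$, and then take independent uniform lifts. Let $\mathbf N$ record how often each atom occurs in the sample. It is independent of $\theta$. As $n\to\infty$, it converges in total variation to a vector of independent Poisson$(\lambda)$ counts. Up to a uniformly random ordering, the generator's input is determined by $\mathbf N$ and the labels of the seen atoms.

**Step 3: one sample with $k$ explanations.** Define an auxiliary law $\mathbb P^*$ as follows.

1. Put each $i$ in $H$ independently with probability $e^{-\lambda}$. Draw $\tau=(s_1,\dots,s_k)$ for this $H$ from Lemma F.
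2. For each $i\notin H$, choose a uniform lift of the common tag $v^i(s_j)$. Let $\xi^i_j$ be its neighbour above $s_j$.
3. For each $i\in H$, choose $r_i$ uniformly from $[R]$, and choose a uniform lift of the link $(H,\tau,r_i)$. Let $\xi^i_j$ be its neighbour above $s_j$.
4. Put $\theta_j=(\xi^1_j,\dots,\xi^k_j)$. Draw independent Poisson$(\lambda)$ counts, conditioned on the following event: for every $j$, the atom $x(\xi^i_j)$ is seen if $i\notin H$ and unseen if $i\in H$.

The choices in different columns are independent. For $i\notin H$, the own atom $x(\xi^i_j)$ does not depend on $j$. All $k$ targets therefore give the same labels to the seen atoms.

**Step 4: each explanation is typical.** Fix $j$. Given $(H,\tau)$ and the $r_i$, the $\xi^i_j$ are independent uniform lifts of $s_j$. Since $s_j\sim\rho$ for every $H$, the target $\theta_j$ has the prior law and is independent of $H$. Moreover, given $(H,\tau,\theta_j)$, the $r_i$ remain independent and uniform.

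Condition on $(H,\tau,\theta_j)$. As a reference law, take independent Poisson counts conditioned only on the own atoms of $\theta_j$ being unseen exactly in the columns of $H$.

For $i\in H$, each value of $r_i$ specifies $k-1$ partners of $\xi^i_j$. By Step 1, these $R$ sets are disjoint and avoid the own atom. Let $Y_i$ count the sets that are entirely unseen. Under the reference law, the $Y_i$ are independent Binomial$(R,p)$ variables, where $p=e^{-\lambda(k-1)}$.

Averaging over the $r_i$, the counts under $\mathbb P^*$ have density
$$\prod_{i\in H}\frac{Y_i}{Rp}$$
with respect to the reference law. This density has mean one and variance at most $(1+1/(Rp))^k-1$, which tends to zero as $R\to\infty$. Averaging the reference law over $H$ gives unconditioned Poisson counts, independent of $\theta_j$.

Choose $R$ large, and then $n$ large. For every $j$, the law of $(\theta_j,\mathbf N)$ under $\mathbb P^*$ is then within $1/32$, in total variation, of the true law of $(\theta,\mathbf N)$ from Step 2.

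**Step 5: add the surviving explanations.** Under $\mathbb P^*$, run a $\delta$-valid generator once on the common labelled sample. If the counts sum to more than $n$, set $Z=\varnothing$. Let $J=\{j:Z\subseteq c_{\theta_j}\}$.

Under the true law, a given own atom is unseen with probability at least $7/8$, and the batch is valid with probability at least $1/2$. Step 4 therefore gives, for all $i$ and $j$,
$$\mathbb P^*(i\in H,\ j\in J)\ge\frac38-\frac1{32}=\frac{11}{32}.\tag{2}$$

If $J$ is nonempty, put $h=\{\sum_{j\in J}\psi_{\theta_j}\ge0\}$. This halfspace contains $Z$. It agrees with the sample because every summand does.

Take $i\in H$ and $j\in J$. The atom $x(\xi^i_j)$ is an own atom for $\theta_j$ and a partner for every other $\theta_l$. By (1), the sum at this atom is less than $-1+2\gamma k<0$, so $h$ excludes it. If $j\ne1$, it lies in $c_{\theta_1}$. All these atoms are distinct.

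Let $X$ be the largest number of minority atoms excluded by a fitting halfspace, truncated at $k^2$. Under $\mathbb P^*$ with target $\theta_1$, inequality (2) gives $\mathbb E^*X\ge\frac{11}{32}k(k-1)$. Applying Step 4 once more, the true expectation satisfies
$$\mathbb EX\ge\frac{11}{32}k(k-1)-\frac{k^2}{32}\ge\frac{k^2}8.$$
Each atom has mass $1/(8n)$. The loss averaged over the prior is thus at least $k^2/(64n)$, and some target has at least this loss. ∎

## E Real points do not suffice

Call a generator a *selector* if its batch lies in the support of $\mu$ whenever that support is finite. Every rule that outputs a subset of the observed points is a selector.

**Theorem 3.** *Let $d\ge4$, $\delta\le1/2$ and $n\ge n_0(d)$. Every $\delta$-valid selector has worst-case loss at least $d\log n/(Cn)$, even when $\mu$ is known.*

*Proof.* We use a version of the Pach–Tardos configuration [13], and prove the properties we need. Its elements are the pairs $(i,z)$ with $i\in[m]$ and $z\in\{0,1,2\}^m$. For strings $a,b\in\{0,1,2\}^m$, define the *range*
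$$R_{a,b}=\{(i,z):z_{\le i}=a_{\le i},\ z_{\ge i}=b_{\ge i}\}.$$
A range has one element for each $i$ with $a_i=b_i$. In particular, the empty set and all singletons are ranges.

*Halfspaces in $\mathbb R^4$ cut off the ranges.* Put $\alpha(z)=\sum_jz_j10^{-j}$ and $\beta(z)=\sum_jz_j10^{-(m+1-j)}$. The quantity
$$100^i(\alpha(a)-\alpha(z))^2+100^{m+1-i}(\beta(b)-\beta(z))^2$$
is at most $8/81$ on $R_{a,b}$ and at least $49/81$ off it. Subtract $1/2$ and divide by $100^i$. The result is
$$\alpha(a)^2-2\alpha(a)x_1+\beta(b)^2x_2-2\beta(b)x_3+x_4,$$
where, with $w=100^{m+1-2i}$,
$$x=\big(\alpha(z),\ w,\ w\beta(z),\ \alpha(z)^2+w\beta(z)^2-100^{-i}/2\big).$$
This function is affine in $x$ and negative exactly on $R_{a,b}$.

*Every set $I$ contains a range of size at least $|I|/(2\cdot3^m)$.* For each $i$, define a permutation $\sigma_i$ of the strings. It acts separately on each triple of strings that differ only in coordinate $i$:

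- If all three elements $(i,z)$ lie in $I$, fix all three strings.
- If one or two lie in $I$, fix one of those and swap the other two strings.
- If none lies in $I$, rotate the triple.

The elements $(i,z)$ with $\sigma_i(z)=z$ lie in $I$ and make up at least half of it. Start from a string $b$, apply $\sigma_1,\dots,\sigma_m$ in order, and call the result $a$. The fixed elements met along the way are exactly $R_{a,b}$. Each fixed element is met from exactly one $b$. Averaging over $b$ proves the claim.

*The bound.* Place $k=\lfloor(d+1)/5\rfloor$ copies of the configuration in affinely independent flats. Let $m$ be the least integer with $M:=km3^m\ge4n$. For large $n$, we have $M\le24n$ and $m\ge\frac12\log n$. Take $\mu$ uniform on the $M$ points, all of them minority.

A point $x$ is seen with probability at most $1/4$. Some halfspace excludes $x$ alone. As in D.2, validity for that halfspace shows that $x$ is unseen and selected with probability at most $\delta$. So the set $I$ of points that are neither seen nor selected satisfies $\mathbb E|I|\ge M/4$.

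In each copy, cut off a largest range contained in $I$. The resulting halfspace fits, and its expected missed mass is at least
$$\frac1{8\cdot3^m}=\frac{km}{8M}\ge\frac{km}{192n}.\qquad∎$$

## F Log-concave minorities

**Theorem 4.** *Let $0<\delta\le1/2$.*

*(a) For any fixed measurable set $f\subseteq\mathbb R^d$, there is a $\delta$-valid generator with $u=\infty$ such that, whenever $\mu(\cdot\mid c)$ is log-concave,*
$$\ell(G;\mu,c)\le2e\,\mu(f\triangle c)+8e\log(1/\delta)/n.$$

*(b) Let $d\ge3$. Let the minority have prior $\pi$ and be standard Gaussian on $\{x_d=0\}$, and let the majority be the point $-e_d$. If $\pi(n+u)\le d/C$, then every $\delta$-valid generator has loss at least $\pi/8$ on this instance.*

On the instance in (b), part (a) with $f=\{x_d\ge0\}$ misses an expected fraction at most $8e\log(1/\delta)/(\pi n)$ of the minority, in every dimension.

*Proof.* (a) Put $t=2\mu_S(f\setminus c)+8\log(1/\delta)/n$, which is computable from $S$. Let $Z$ be the intersection of all halfspaces $g$ with $\mu(f\setminus g)\le t$. By Chernoff's bound, $c$ is one of them with probability at least $1-\delta$. So the generator is valid.

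Let $h\supseteq Z$ be a halfspace with $\mu(c\setminus h)>0$. The law $\mu(\cdot\mid c\setminus h)$ is log-concave, and its mean $z$ lies outside $h$. Hence some halfspace $g$ in the intersection omits $z$. The complement of $g$ contains a closed halfspace containing $z$. By F4,
$$\mu(c\setminus h)/e\le\mu(c\setminus g)\le t+\mu(c\setminus f).$$
Take the supremum over $h$, and then take expectations.

(b) Choose a uniformly random unit vector $w\perp e_d$. Consider the alternative instance with the same prior and majority, whose minority is standard Gaussian on $\{w,e_d\}^\perp$. Its target is $c_w=\{\langle w,x\rangle+x_d\ge0\}$. Let $\mathcal E$ be the event that some $c_{w'}$, with $w'\perp e_d$ a unit vector, fits the augmented sample. By validity, $\mathcal E$ has probability at least $1/2$ under this mixture of alternatives.

Condition on there being $m$ minority points among the $n+u$ draws. Under both the original instance and the mixture, their joint law is orthogonally invariant within $e_d^\perp$. So the total variation distance between the two laws equals that between the Gram matrices. These are Wishart, with $d-1$ and $d-2$ degrees of freedom.

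For $m\le d/2$, Bartlett's decomposition reduces the comparison to $m$ independent pairs $\chi^2_r,\chi^2_{r-1}$ with $r\ge d/2$. Each pair has Hellinger affinity
$$\frac{\Gamma((2r-1)/4)}{\sqrt{\Gamma(r/2)\Gamma((r-1)/2)}}\ge e^{-O(1/r)},$$
since $(\log\Gamma)''(x)=O(1/x)$ for $x\ge1/2$. The total variation distance is therefore $O(\sqrt{m/d})$. This bound is trivial for $m>d/2$.

Averaging over $m$ gives $O(\sqrt{\pi(n+u)/d})$, which is at most $1/4$ when $C$ is large. So $\mathcal E$ has probability at least $1/4$ on the original instance. There, every $c_{w'}$ misses mass $\pi/2$. ∎
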